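# A Short Convergence Proof for Borsdorf's Augmented Lagrangian Algorithm with Bounded Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borsdorf's augmented Lagrangian algorithm is designed to minimize a smooth function over the matrices $Y$ with orthonormal columns for which $Y^T\Lambda Y$ is a prescribed diagonal matrix with separated entries. For a feasible problem with bounded objective, his convergence theorem yields a stationary limit point if the multipliers are bounded, the penalty parameters tend to infinity and the inner tolerances tend to zero. For positive tolerances we prove this in a few lines, with no constraint qualification and no estimate for the algorithm's replacement step. One further estimate covers zero tolerances, provided that the replacements then reach their targets. Termination follows when each iterate is tested with the parameters that produced it. The original proof makes both provisos tacitly, and we show by examples that neither can be dropped.

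**Key words.** augmented Lagrangian method, Stiefel manifold, matrix embedding, global convergence

**AMS subject classifications.** 65K05, 90C30, 65F30

## 1. Introduction.

Two problems on localized atomic orbitals led Borsdorf [5] to minimize a smooth function over
$$\mathcal C=\{Y\in\mathbb R^{n\times p}: Y^TY=I_p,\ Y^T\Lambda Y=\Delta\},$$
where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_p)$. His algorithm moves on a manifold on which $Y^T\Lambda Y$ is diagonal and imposes the diagonal entries by an augmented Lagrangian. A replacement step intervenes when two entries come too close, or when the gradient of a violated constraint vanishes. The main result [5, Theorem 6.2] asserts that a subsequence of the iterates converges to a stationary point.

The proof in [5], the only one known to us, first characterizes the linear independence constraint qualification (LICQ) on the manifold. It then shows that replacements decrease the augmented Lagrangian, and combines this with the penalty rule to obtain approximately stationary iterates. Finally, following [2, Proposition 2.3], it recovers multipliers by inverting a Gram matrix of constraint gradients at a limit point. This last step is delicate, since linear independence need not survive a limit.

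We look instead at the iterations in which no replacement occurs. Only these can lower the tolerance, so there are infinitely many of them if the tolerances are positive and tend to zero. At each of them the multiplier update already displays both stationarity conditions, up to errors that tend to zero. Compactness finishes the proof.

The passage to the limit is the classical argument for the method of Hestenes [6] and Powell [9] with bounded multipliers; see [3, Sections 1 and 2.1] for a recent discussion. On manifolds, Birgin et al. [4, Lemma 3.3] likewise deduce feasibility from bounded multipliers for an $\ell_1$-type method. The Riemannian convergence theorems in [1], [4] and [7, Proposition 3.2] use constraint qualifications and concern algorithms without a replacement step. Our contribution is the choice of subsequence that makes the classical argument apply here. None of these results, and no lemma of [5], is used in our proofs.

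Our statement differs from the one printed in [5] in two respects. If a tolerance is exactly zero, we require the replacement in that iteration to reach its targets or return a feasible point. We also correct an index in the stopping test. The printed statement is false in both respects. For positive tolerances, its convergence assertion is proved with no added hypothesis.

Section 2 recalls the algorithm and section 3 contains the whole proof. Section 4, on which the proof does not depend, gives the two counterexamples.

Let $y_i$ be the $i$th column of $Y$, and put $d_i(Y)=y_i^T\Lambda y_i$ and $c_i(Y)=d_i(Y)-\delta_i$. For $\eta>0$ define
$$\mathcal B=\{Y: Y^TY=I_p,\ Y^T\Lambda Y\text{ diagonal},\ d_1<\dots<d_p\},$$
$$\mathcal B^C(\eta)=\{Y\in\mathcal B: d_{i+1}-d_i\ge\eta\text{ for all }i<p\}.$$
The set $\mathcal B^C(\eta)$ is closed and bounded in $\mathbb R^{n\times p}$, hence compact. The set $\mathcal B$ is an embedded submanifold. Indeed, in the direction $YH$ the derivatives of $Y^TY$ and of $y_i^T\Lambda y_j$, $i<j$, are $H+H^T$ and $d_iH_{ij}+d_jH_{ji}$, and these can be prescribed independently because $d_i\ne d_j$. Gradients on $\mathcal B$ refer to the Frobenius inner product, and $\|\cdot\|$ is the Frobenius or Euclidean norm.

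## 2. The Algorithm.

Given $\varepsilon>0$ and a smooth function $f$ on $\mathcal B$, the problem is
$$\min_{Y\in\mathcal B^C(\varepsilon)}f(Y)\quad\text{subject to}\quad c(Y)=0.\tag{2.1}$$
A feasible $Y$ is *stationary* if $\operatorname{grad}f(Y)=\sum_i\theta_i\operatorname{grad}c_i(Y)$ for some $\theta\in\mathbb R^p$. We begin with the replacement step. For positive tolerances we shall need only the evident fact that its output lies in $\mathcal B^C(\varepsilon/2)$.

**Algorithm 2.1** (replacement, [5, Algorithm 5.1]). The input is $Y\in\mathcal B$ and $\hat\varepsilon\in\{\varepsilon/2,\varepsilon\}$.

1. Initialize the targets $t_i=d_i(Y)$. An index $i$ is *flagged* if $(y_i,t_i)$ is an eigenpair of $\Lambda$ with $t_i\ne\delta_i$, or if $t_i$ is closer than $\hat\varepsilon$ to a neighbour $t_{i\pm1}$. Sweep through the indices until none is flagged, resetting each flagged $t_i$ to
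$$\begin{cases}\max\{\delta_i,(t_{i-1}+t_i)/2\}&\text{if }t_i>\delta_i,\ i>1,\ t_{i-1}>\delta_i-\hat\varepsilon,\\ \min\{\delta_i,(t_{i+1}+t_i)/2\}&\text{if }t_i<\delta_i,\ i<p,\ t_{i+1}<\delta_i+\hat\varepsilon,\\ \delta_i&\text{otherwise.}\end{cases}\tag{2.2}$$
2. Let $\mathcal I$ be the set of indices that were reset. If it is empty, return $Y$. Otherwise let the columns of $Q$ be an orthonormal basis of $\{y_j,\Lambda y_j:j\notin\mathcal I\}^\perp$. Replace the columns of $Y$ indexed by $\mathcal I$ with $QX$, where $X$ minimizes $\|X^TQ^T\Lambda QX-\operatorname{diag}(t_i)_{i\in\mathcal I}\|$ subject to $X^TX=I$.
3. Return the new matrix if it lies in $\mathcal B^C(\hat\varepsilon)$ and no column with $c_i\neq0$ is an eigenvector of $\Lambda$. Otherwise return a point of $\mathcal C$.

We call the replacement *exact* if its output satisfies $d_i=t_i$ for all $i$ or lies in $\mathcal C$.

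**Algorithm 2.2** ([5, Algorithm 5.2]). Choose $Y_0\in\mathcal B$, $\theta^0\in\mathbb R^p$, $\mu_0,\gamma>0$ and $\tau_0\ge0$. For $k=0,1,\dots$ put
$$G_k=f-\sum_i\theta_i^kc_i+\frac{\mu_k}{2}\|c\|^2$$
and perform the following steps.

1. Starting at $Y_k$, descend on $G_k$ by the nonlinear conjugate gradient (CG) method with Armijo backtracking. Stop at a point $\widehat Y_k\in\mathcal B$ that lies outside $\mathcal B^C(\varepsilon/2)$ or satisfies $\|\operatorname{grad}G_k(\widehat Y_k)\|\le\tau_k$.
2. Obtain $Y_{k+1}$ from $\widehat Y_k$ by Algorithm 2.1, with $\hat\varepsilon=\varepsilon/2$ if $\widehat Y_k\in\mathcal B^C(\varepsilon/2)$ and $\hat\varepsilon=\varepsilon$ otherwise.
3. If $Y_{k+1}=\widehat Y_k$, call $k$ *accepted*, choose $\tau_{k+1}\le\tau_k$ and set
$$\theta^{k+1}=\theta^k-\mu_kc(Y_{k+1}).\tag{2.3}$$
Otherwise keep $\tau_{k+1}=\tau_k$ and $\theta^{k+1}=\theta^k$.
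4. Keep $\mu_{k+1}=\mu_k$ if $\|\operatorname{grad}G_k(Y_{k+1})\|>\tau_k$ and $G_k(\widehat Y_k)-G_k(Y_{k+1})>\gamma$. Otherwise choose $\mu_{k+1}>\mu_k$.

For given $\tau,\nu>0$ the stopping test is
$$\|\operatorname{grad}G_k(Y_{k+1})\|<\tau\quad\text{and}\quad\|c(Y_{k+1})\|<\nu.\tag{2.4}$$
As in [5], statements about limits concern the infinite sequence generated when this test is ignored.

The listing in [5] has $Y_k$ in place of $Y_{k+1}$ in (2.3) and (2.4). We follow the text preceding that listing for (2.3), and the proof of [5, Theorem 6.2] for (2.4): that proof evaluates $G_k$ at the point computed from $G_k$. Both choices agree with [8, Framework 17.3], on which the listing is based. The printed update is covered by Proposition 3.3, and the printed test is examined in section 4.1.

## 3. Convergence.

The hypotheses of [5, Theorem 6.2] are the following.

**(H)** The set $\mathcal C$ meets $\mathcal B^C(\delta)$ for some $\delta>\varepsilon$, and $f$ is smooth and bounded on $\mathcal B$. The sequence $\{\theta^k\}$ is bounded, $\mu_k\to\infty$, and $0\le\tau_k\to0$.

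Our proviso for zero tolerances is the following.

**(Z)** In every iteration with $\tau_k=0$ the replacement is exact.

This is vacuous for positive tolerances. The proof of [5, Lemma 6.1] identifies the targets with the diagonal of the output, and so takes exactness for granted in every iteration.

**Lemma 3.1.** *Under* (H) *and* (Z), *infinitely many iterations are accepted.*

*Proof.* Otherwise $\tau_k$ is eventually constant, and hence eventually zero. For positive tolerances this is a contradiction and the proof is complete.

In the remaining case, every late replacement is exact and changes its input. We show that $\|c\|^2$ then falls by a fixed amount in each iteration. Since $f$, $c$ and $\theta^k$ are bounded, the descent property $G_k(\widehat Y_k)\le G_k(Y_k)$ gives a constant $M$ such that
$$\|c(\widehat Y_k)\|^2\le\|c(Y_k)\|^2+M/\mu_k\quad\text{for all }k.\tag{3.1}$$

Rule (2.2) preserves the order of the targets and moves $t_i$ towards $\delta_i$ without passing it. Following [5, Lemma 6.1], let $\alpha>0$ be the smallest of $\varepsilon/4$ and the nonzero numbers $|\lambda_j-\delta_i|$. Then some target moves by at least $\alpha$. Indeed, if $\widehat Y_k\notin\mathcal B^C(\varepsilon/2)$, a gap grows from less than $\varepsilon/2$ to at least $\varepsilon$. If $\widehat Y_k\in\mathcal B^C(\varepsilon/2)$, the first target to be reset is an eigenvalue different from $\delta_i$, and it moves either to $\delta_i$ or halfway to a neighbour.

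By exactness and (3.1), for all large $k$,
$$\|c(Y_{k+1})\|^2\le\sum_i(t_i-\delta_i)^2\le\|c(\widehat Y_k)\|^2-\alpha^2\le\|c(Y_k)\|^2-\alpha^2/2,$$
which is impossible. □

**Theorem 3.2.** *Under* (H) *and* (Z), *a subsequence of the iterates of Algorithm 2.2 converges to a stationary point of* (2.1). *For any $\tau,\nu>0$ the test* (2.4) *is met after finitely many iterations.*

*Proof.* If $k$ is accepted, then $\widehat Y_k=Y_{k+1}\in\mathcal B^C(\varepsilon/2)$, so step 1 ended by meeting its tolerance. Hence (2.3) gives
$$c(Y_{k+1})=\frac{\theta^k-\theta^{k+1}}{\mu_k}$$
and
$$\Big\|\operatorname{grad}f(Y_{k+1})-\sum_i\theta_i^{k+1}\operatorname{grad}c_i(Y_{k+1})\Big\|=\|\operatorname{grad}G_k(Y_{k+1})\|\le\tau_k.$$
Both right-hand sides tend to zero along the infinitely many accepted $k$. In particular, (2.4) is eventually met.

By compactness, the pairs $(Y_{k+1},\theta^{k+1})$ with $k$ accepted have a limit point $(Y_*,\theta^*)\in\mathcal B^C(\varepsilon/2)\times\mathbb R^p$. By continuity,
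$$c(Y_*)=0,\qquad\operatorname{grad}f(Y_*)=\sum_i\theta_i^*\operatorname{grad}c_i(Y_*).$$
The gaps of $Y_*$ are $\delta_{i+1}-\delta_i>\varepsilon$, so $Y_*$ is a stationary point of (2.1). □

The result does not depend on how the index in the multiplier update is read.

**Proposition 3.3.** *Theorem 3.2 also holds with* (2.3) *replaced by $\theta^{k+1}=\theta^k-\mu_kc(Y_k)$.*

*Proof.* Neither Lemma 3.1 nor (3.1) uses the update formula. Let $k\to\infty$ through the accepted indices. Then $\mu_kc(Y_k)$ is bounded, so $c(Y_k)\to0$, and two applications of (3.1) give $c(\widehat Y_{k+1})\to0$.

If $c(Y)$ is small enough, all gaps of $Y$ exceed $\varepsilon$, and any $d_i(Y)$ that is an eigenvalue of $\Lambda$ equals $\delta_i$. No index is then flagged. Thus $k+1$ is accepted for all large accepted $k$, and $\mu_{k+1}c(Y_{k+1})$ is bounded. Since $\mu_k\le\mu_{k+1}$, the vectors $\theta^k-\mu_kc(Y_{k+1})$ are bounded. Use them in place of $\theta^{k+1}$ in the preceding proof. □

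## 4. Two Counterexamples.

### 4.1. The Printed Stopping Test.

The listing in [5] stops only if $\|\operatorname{grad}G_k(Y_k)\|<\tau$. We show that this may never happen under (H), even with positive tolerances and whichever multiplier update is used.

Take $n=2$, $p=1$, $\Lambda=\operatorname{diag}(-1,1)$, $\delta_1=0$ and $f=c^2/2$. Then $\mathcal B$ is the unit circle and $\|\operatorname{grad}c\|=2\sqrt{1-c^2}$. Up to an additive constant,
$$G_k=\frac{\mu_k+1}{2}\Big(c-\frac{\theta^k}{\mu_k+1}\Big)^2.$$
If $|c(Y_k)|$ and $|\theta^k|/(\mu_k+1)$ are at most $1/4$, descent gives $|c(\widehat Y_k)|\le3/4$. This range contains no eigenvector, and in it $\|\operatorname{grad}c\|>1$. Hence $k$ is accepted and
$$(\mu_k+1)c(Y_{k+1})=\theta^k+r_k,\qquad|r_k|\le\tau_k.\tag{4.1}$$

For the printed update choose $\mu_k=k+10$, $\tau_k=2^{-k-3}$, $\theta^0=1$ and $c(Y_0)=-1/10$. Then $\theta^1=2$, and (4.1) gives
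$$\theta^{k+1}=\theta^k-\theta^{k-1}-r_{k-1}.$$
Without the errors $r_j$, the solution repeats the values $1,2,1,-1,-2,-1$. Each error enters later terms with coefficient $0$ or $\pm1$, and $\sum_j\tau_j=1/4$. By induction, (4.1) applies at every step, with $3/4\le|\theta^k|\le9/4$ and $|c(Y_k)|\le1/4$. Thus (H) holds, but
$$\|\operatorname{grad}G_k(Y_k)\|\ge|c(Y_k)-\theta^{k+1}|\ge1/2\quad\text{for all }k.$$

For the update (2.3), start with $\theta^0,c(Y_0)\in(0,1/4]$. Choose increasing $\mu_k\ge k+1$ so large that $(\mu_k+1)c(Y_k)-\theta^k\ge\tau$, and decreasing $\tau_k\in(0,\theta^k/\mu_k)$. By (4.1), both $c(Y_{k+1})$ and $\theta^{k+1}=(\theta^k-\mu_kr_k)/(\mu_k+1)$ lie in $(0,\theta^k)$, so these choices can be continued. Again (H) holds and the printed test is never met.

### 4.2. Zero Tolerances with Inexact Replacements.

We construct a run that satisfies (H) and has no feasible limit point. The CG method may use any smooth retraction $R$. It starts along the negative gradient, and we let its line search try the unit step first.

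Take $\Lambda=\operatorname{diag}(-1,0,0,1)$, $\Delta=\operatorname{diag}(-\frac12,\frac12)$, $\varepsilon=\frac14$, $\theta^0=0$, $\mu_k=2^k$ and $\tau_k=0$. The matrix $[e_1+e_2,\ e_3+e_4]/\sqrt2$ is feasible.

*An inexact replacement.* Let $u(\varphi)=\cos\varphi\,e_2+\sin\varphi\,e_3$ and $v=u(\varphi+\pi/2)$. For small $s\ge0$ put
$$a=\sqrt{\tfrac34-\tfrac{s^2}2},\qquad b=\sqrt{\tfrac14-\tfrac{s^2}2},\qquad y=ae_1+be_4+sv,$$
and let $z$ be the normalization of $v-\frac{s}{2a}e_1-\frac{s}{2b}e_4$. The vectors $u(\varphi)$ and $z$ form an orthonormal basis of $\{y,\Lambda y\}^\perp$. Both
$$U(\varphi,s)=[y,\ u(\varphi)]\quad\text{and}\quad V(\varphi,s)=[y,\ z]$$
lie in $\mathcal B^C(1/2)$ and have $c_1=0$. Moreover $\Lambda u(\varphi)=0$, while $0<z^T\Lambda z=O(s^2)$ for $s>0$.

On input $U(\varphi,s)$ with small $s>0$, Algorithm 2.1 resets only $t_2$, to $1/2$. The best available columns are $\pm z$, and we take $z$. Neither $y$ nor $z$ is an eigenvector, so the output is $V(\varphi,s)$.

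*The iterates.* The points $P(\varphi)=U(\varphi,0)$ form a circle on which $\operatorname{grad}c_2=0$, and $V(\varphi,0)=P(\varphi+\pi/2)$. By the inverse function theorem, there is a smooth map $\xi$ with $R_X(\xi(X,X'))=X'$ on an open neighbourhood of the pairs $(P(\varphi),P(\varphi))$. Choose an integer $m$ so large that this neighbourhood contains all pairs $(P(\varphi-h),P(\varphi))$, where
$$h=\frac{\pi}{2(4m-1)},\qquad\omega=\frac\pi2+h=\frac{2\pi m}{4m-1}.$$
The sets $E=\{P(j\omega):j\in\mathbb Z\}$ and $S=\{P(j\omega-h):j\in\mathbb Z\}$ are finite and disjoint. For $k\ge-1$ let $\varphi_k=k\omega+\sigma2^{-k}$ and $s_k=\sigma2^{-k^2}$, and for $k\ge0$ put
$$\widehat Y_k=U(\varphi_k,s_k),\qquad Y_k=V(\varphi_{k-1},s_{k-1}),\qquad\xi_k=\xi(Y_k,\widehat Y_k).$$
By taking $\sigma>0$ small we place all $\widehat Y_k$ as near to $E$, and all $Y_k$ as near to $S$, as we wish. The $\xi_k$ are then defined and bounded.

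*The objective.* We want
$$\operatorname{grad}f(Y_k)=-\xi_k-\mu_kc_2(Y_k)\operatorname{grad}c_2(Y_k).\tag{4.2}$$
First choose a smooth $f_0$ near $S$ such that, for small $|x|$,
$$\operatorname{grad}f_0\big(P(j\omega-h+2x)\big)=-\xi\big(P(j\omega-h+2x),\,P(j\omega+x)\big).$$
To do so, take coordinates in which the arc is an axis, integrate the prescribed derivative along it, and add a term linear in the other coordinates. Then $f_0$ satisfies (4.2) up to an error $O(\mu_ks_{k-1})$.

The angles $\varphi_k$ separate the $Y_k$, so these points are centres of disjoint coordinate balls with radii proportional to $2^{-k}$. In each ball we remove the error by adding a linear function times a cutoff, as in the usual Borel and Whitney constructions. The $k$th correction has $C^r$ norm $O(2^{rk}\mu_ks_{k-1})$. This is summable for every $r$, so the sum is smooth.

Finally, add a large constant and cut off outside a neighbourhood of $S$ containing all the $Y_k$. The resulting $f$ is smooth with compact support, satisfies (4.2), and vanishes near every $\widehat Y_k$. The constant makes $\inf_kf(Y_k)$ as large as we please.

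*The run.* Suppose the algorithm has reached $Y_k$ with $\theta^k=0$. By (4.2) the first search direction is $\xi_k$, and the unit step leads to $\widehat Y_k$. If the constant is large enough, then for all $k$
$$G_k(Y_k)-G_k(\widehat Y_k)=f(Y_k)-O(\mu_ks_{k-1}^2)\ge\|\xi_k\|^2,$$
$$G_k(Y_{k+1})-G_k(\widehat Y_k)=f(Y_{k+1})-O(\mu_ks_k^2)>0.$$
By the first inequality the step passes the Armijo test. Since $\operatorname{grad}G_k(\widehat Y_k)=0$, the CG method stops there. The replacement returns $Y_{k+1}\neq\widehat Y_k$, so $\theta^{k+1}=0$. By the second inequality step 4 raises the penalty parameter, and we double it.

Thus (H) holds, yet $c_2(Y_k)\to-1/2$. Hence (Z) cannot be omitted from Theorem 3.2.

## 5. Conclusion.

Under Borsdorf's hypotheses, with positive tolerances, a stationary limit point is obtained from the multiplier update and compactness alone. The characterization of the LICQ, the decrease lemma and the analysis of the penalty rule are not needed. Zero tolerances cost one estimate on the constraint violation, valid for exact replacements, and termination holds for the test (2.4). As in [5], boundedness of the multipliers is assumed throughout.
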